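# Small, stable and accurate neural networks that cannot be trained – On trapdoors in sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trained networks for inverse problems are often accurate and unstable, even when stable networks are known to exist. We prove that this can be unavoidable in the basic problem of recovering all sparse real vectors from a known matrix. Assuming subexponentially secure injective trapdoor functions, we construct well-conditioned sparse recovery problems, given exactly, with three properties. (a) A ReLU network of polynomial size recovers every sparse vector with bounded noise amplification. (b) Networks that recover every sparse vector from noiseless data to any number of digits can be computed in polynomial time. (c) Every network trained in polynomial time loses essentially all accuracy, on almost every signal from the training distribution, under a perturbation of size $2^{-N}$, where $N$ is the signal dimension. The proof rests on an unconditional theorem: up to subexponential overhead, inverting any efficiently computable injective function is equivalent to stable sparse recovery for an explicit matrix.

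---

Colbrook, Antun and Hansen [9] asked why deep learning produces unstable reconstructions in situations where stable and accurate neural networks (NNs) provably exist. They showed that existence does not imply computability, by exhibiting regularisation problems whose minimisers are represented by NNs that no algorithm can find. They also showed that, under a robust null space property, stable and accurate NNs for sparse recovery can be computed.

Their barrier comes from solution sets that jump under arbitrarily small changes of an inexactly known matrix. It does not apply when the matrix is known exactly and the signal depends Lipschitz continuously on the data. In that case a stable decoder exists, but general existence arguments give no useful bound on its size. One could therefore hope that the only remaining obstacle is the size of the network. This suggests the following question.

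**Question:** *Suppose that the matrix is known exactly, that the problem is well-conditioned, and that a small NN recovers all sparse vectors stably. Can such a NN be trained efficiently?*

### Main results

We study the problem

$$\text{given } y=Ax+e\in\mathbb R^m,\quad\text{recover the approximately sparse vector } x\in\mathbb R^N. \tag{1}$$

1. **Theorem 1.** Under a standard cryptographic assumption, the answer is no. There are instances of (1) where accuracy alone is easy to obtain and a small stable and accurate NN exists, yet every efficiently trained accurate NN is exponentially unstable.
2. **Theorem 2.** Without any assumption, every injective Boolean function can be converted into a well-conditioned instance of (1). An inverse of the function yields a stable decoder for *all* sparse real vectors, and any such decoder inverts the function.

## Fundamental barriers

Throughout, $\|\cdot\|$ is the $l^1$-norm, $\Sigma_s$ is the set of vectors with at most $s$ non-zero entries, and $\sigma_s(x)=\min_{z\in\Sigma_s}\|x-z\|$. A NN is a feedforward ReLU network with rational weights, and its size is the length of its description.

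An *injective trapdoor function* is a randomised algorithm that, in time polynomial in $\lambda$, outputs circuits $f$ and $f^{-1}$ with $f^{-1}(f(w))=w$ for all $w\in\{0,1\}^\lambda$.

**Assumption.** There are an injective trapdoor function and $c>0$ such that every randomised algorithm running in time $2^{\lambda^c}$ recovers a uniformly random $w$ from $(f,f(w))$ with probability at most $2^{-\lambda^c}$, for all large $\lambda$.

This holds if RSA is subexponentially hard. The constructions of [21] give instances based on lattices and on the decisional Diffie–Hellman problem.

**Theorem 1.** *Under the Assumption there is a constant $C$ with the following property. For an unbounded sequence of dimensions $N$, a randomised polynomial-time procedure generates a matrix $A\in\mathbb Q^{m\times N}$, with columns of norm at most one, and a sampler for a distribution $\mu$ on unit vectors in $\Sigma_s$. Here $s,m\le(\log N)^C$. The problem is well-conditioned:*

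$$\|x-x'\|\le C\|Ax-Ax'\|\qquad\text{for all }x,x'\in\Sigma_s. \tag{2}$$

*Moreover:*

**(i) (Small, stable and accurate NNs exist.)** *For every $K\in\mathbb N$ there is a NN $\phi$ of size at most $(NK)^C$ such that*

$$\|\phi(Ax+e)-x\|\le C\big(\sigma_s(x)+\|e\|\big)+10^{-K}\qquad\text{whenever }\|x\|,\|e\|\le1.$$

**(ii) (Accurate NNs can be computed.)** *A deterministic algorithm computes, in time $(NK)^C$, a NN $\psi$ with $\|\psi(Ax)-x\|\le10^{-K}$ for all $x\in\Sigma_s$ with $\|x\|\le1$.*

**(iii) (Stable and accurate NNs cannot be trained.)** *Let $\psi$ be the NN produced by any randomised polynomial-time algorithm from $A$ and samples of $\mu$. With probability $1-N^{-\omega(1)}$ over $A$, the training and a fresh $x\sim\mu$, there is a perturbation $e$ with*

$$\|e\|\le2^{-N}\qquad\text{and}\qquad\|\psi(Ax+e)-x\|>0.99.$$

For comparison, the zero network has error $1$ in (iii). The proof of (iii) applies to every reconstruction map that can be evaluated in polynomial time, so it covers all architectures, as well as adversarial training and training with noise.

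**Remark 1 (Condition and norms).** Inequality (2) gives $\|v_S\|\le\rho\|v_{S^c}\|+C\|Av\|$ for all $v$ and $|S|\le s$, with $\rho=C$. This is the $l^1$ form of the robust null space property, except that $\rho<1$ is not required. For fixed $\rho<1$, convex optimisation gives an efficient stable decoder. Theorem 1 shows what can happen at a larger constant. With Euclidean norms on the error and the noise, (i) holds with amplification $C\sqrt m$, which is polylogarithmic in $N$.

**Remark 2 (Earlier barriers).** Sparse regression is hard in several worst-case and average-case senses [7, 11, 13, 18, 23]. Those works do not address whether a small decoder exists for the hard matrices. For classification, Bubeck, Lee, Price and Razenshteyn [6] and Degwekar, Nakkiran and Vaikuntanathan [10] built cryptographic tasks where robust classifiers exist but cannot be learned efficiently. We borrow from them the device behind (ii), a faint copy of the answer in the data. Their constructions can choose the data set. Here the model class is all of $\Sigma_s$ and we may choose only a linear map, which makes (i) the difficult statement.

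### The difficulty with real sparse vectors

Trapdoor decoders are classical for particular codes over finite fields [19] and for lattices [21]. They rely on discreteness. A decoder for $\Sigma_s$ must handle arbitrary supports, arbitrary real coefficients and all the cancellations these allow, with an error proportional to the noise.

## Stable sparse recovery is as general as inverting a function

**Theorem 2.** *For every $\gamma>0$ there is a constant $C$ with the following property. Suppose that a Boolean circuit of size $n\ge C$ recognises a set $\mathcal D\subset\{0,1\}^\lambda$ and computes an injective map $f$ on $\mathcal D$. Put $N=2^{\lceil n^\gamma\rceil}$. In time $N^C$ one can construct $A_0\in\mathbb Q^{m_0\times N}$, with columns of norm at most $1/2$, and an integer $s$, such that $s,m_0\le n^C$ and the following hold.*

**(a) (Condition.)** *$\|x\|\le C\|A_0x\|$ for all $x\in\Sigma_{2s}$.*

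**(b) (Inversion gives recovery.)** *An algorithm with an oracle for $f^{-1}$, given a rational $y$ and $K\in\mathbb N$, returns $\hat x$ with*

$$\|\hat x-x\|\le C\big(\sigma_s(x)+\|y-A_0x\|\big)+10^{-K}\qquad\text{for all }\|x\|\le1.$$

*Its running time is polynomial in $N$, $K$ and the length of $y$. The oracle may answer arbitrarily outside $f(\mathcal D)$.*

**(c) (Recovery gives inversion.)** *There are unit vectors $x_w\in\Sigma_s$, $w\in\mathcal D$, such that each of the following takes time polynomial in $N$ and the input length: computing $x_w$ from $w$; computing $A_0x_w$ from $f(w)$; and computing $w$ from $f(w)$ and any rational $\hat x$ with $\|\hat x-x_w\|\le0.99$.*

The columns of $A_0$ are local views of an encoded computation of $f$. The rows compare overlapping views and record the output. For a complete computation the comparisons cancel, and only $f(w)$ is left. We prove that this is essentially the only way for a sparse vector to hide. Everything else can be traced from the comparisons that fail, and the complete computations are found by inverting $f$.

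**Remark 3 (A worst-case version).** Take $\mathcal D$ to be the solution set of a uniquely satisfiable formula and $f$ constant. The oracle is then a single stored string, so Lemma 8 below gives a small stable and accurate NN for $A_0$. Computing such a NN in time polynomial in $N$ solves the formula in time $2^{O(n^\gamma)}$. By the Valiant–Vazirani reduction, doing so for every $\gamma>0$ would put all of NP in randomised subexponential time.

## Concluding remarks

(i) **(Instability can be forced by computation.)** In Theorem 1 the matrix is exact, the inverse is Lipschitz, small stable networks exist and training data are free. Efficient training must still choose between accuracy and stability.

(ii) **(Classification.)** A classification of the problems for which stable and accurate NNs can be computed was proposed in [9]. By Theorem 2, its polynomial-time version contains, up to subexponential overhead, the question of which injective functions can be inverted. This already happens among matrices satisfying (2).

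(iii) **(Scope.)** Our matrices are designed for the purpose, and we make no claim about subsampled Fourier matrices. The sparsity is subpolynomial in $N$, and exhaustive search over supports decodes in time $N^{O(s)}$. It remains open whether Theorem 1 holds with $s$ proportional to $N$, or with constant Euclidean noise amplification.

## Methods

Complete proofs follow. The encoding uses the arithmetisation of computations from probabilistically checkable proofs [2, 4]. Expressing the consistency of local views by linear equations goes back to [1]. Lemma 5 is a cone argument in the spirit of Gromov, related to the near-coverings of [8]. The loop of support identification, regression and pruning follows [20].

---

# Appendix

## 1. Tools

We use four published results.

**(T1) Expander sketches** ([5, 15], [12, Ch. 13]). For $r\le n'$ one can construct, in time polynomial in $n'$, a rational matrix $G$ with $n'$ columns of unit norm and $(r\log n')^{O(1)}$ rows, with the following property. From any $y$, a linear programme finds $z'$ with $\|z'-z\|\le C\|y-Gz\|$ for all $z\in\Sigma_r$, where $C$ is absolute. In particular $\|z\|\le C\|Gz\|$ on $\Sigma_r$.

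**(T2) Expansion of jets** (Kalev and Ta-Shma [17]). Let $q$ be prime and $15\le t+1\le D\le q$. The *jet* of $g\in\mathbb F_q[X]$ at $a$ is $(g(a),g'(a),\dots,g^{(t)}(a))$. If $U$ is a set of at most $L$ polynomials of degree less than $D$, then the number of distinct jets of $U$ at a uniformly random $a\in\mathbb F_q$ has mean at least $(1-\eta_0)|U|$, where

$$\eta_0=\frac{D(t+2)}{2q}(qL)^{1/(t+2)}.$$

**(T3) Testing tensor codes** ([3, 22], by iterating the hyperplane test). Let $\mathcal C$ be a linear code of relative distance at least $1/2$ over any finite field, and let $d\ge3$. The relative Hamming distance of a word from $\mathcal C^{\otimes d}$ is at most $C(d)$ times the mean relative distance of its restrictions to axis-parallel planes from $\mathcal C^{\otimes2}$.

**(T4) List decoding** [14]. Given $n'$ points of $\mathbb F_q^2$, one can list all polynomials of degree at most $r$ that pass through more than $\sqrt{rn'}$ of them, in time polynomial in $n'$ and $q$.

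We also need a standard fact about expanders.

**Lemma 1 (Ordering).** *Let $\pi$ be a random map on a finite set $U$ with $\mathbb E|\pi(U')|\ge(1-\eta)|U'|$ for every $U'\subset U$. Give $U$ non-negative weights and order it by decreasing weight. Then the elements that share their image with an earlier element have expected weight at most $\eta$ times the total weight.*

*Proof.* Among the first $j$ elements, the expected number of such elements is at most $\eta j$. Sum by parts. □

## 2. Encoding the computation

From now on, constants denoted by $C$ depend only on $\gamma$, and $n$ is large.

### 2.1. Arithmetisation

The Cook–Levin construction gives an absolute constant $c_0$, a fixed alphabet $\mathcal S$ and, for any $T\ge n^{c_0}$, position-dependent constraints on the $2\times3$ windows of a $T\times T$ array over $\mathcal S$. The arrays satisfying all constraints correspond bijectively to the elements $w\in\mathcal D$. Prescribed cells hold the bits of $w$ and of $f(w)$.

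Fix an even $d>\max\{3,4c_0/\gamma\}$, and set

$$h=\lceil n^{2c_0/d}\rceil,\qquad T=h^{d/2},\qquad D=6|\mathcal S|h,\qquad t=4d+2.$$

Choose a prime $q\in[D^{2d},2D^{2d}]$. Regard $\mathcal S$ and $H=\{0,\dots,h-1\}$ as subsets of $\mathbb F=\mathbb F_q$.

Index both the rows and the columns of the array along a Hamiltonian path in the grid $H^{d/2}$. The cells become the points of $H^d$. Each window lies in $z+\{-1,0,1\}^d$, where $z$ is its upper middle cell.

For $w\in\mathcal D$, let $W=W_w$ interpolate the array, with degree less than $h$ in each variable. With the same degree bound, let $\chi$ interpolate the indicator of the output cells, and let $O=O_w$ interpolate $\chi W$ on $H^d$. Then $O_w$ and $f(w)$ determine each other. Put $W^a(z)=W(z+a)$ for $a\in\{-1,0,1\}^d$.

The conditions on $W$ and $O$ say that three polynomials vanish on $H^d$:

$$G_1=\prod_{b\in\mathcal S}(W-b),\qquad G_2=O-\chi W,\qquad G_3=\sum_{\zeta\in H^d}L_\zeta\,\Phi_\zeta\big((W^a)_a\big).$$

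Here $L_\zeta$ is the Lagrange polynomial of $\zeta$. The polynomial $\Phi_\zeta$ depends only on the at most six entries of the window at $\zeta$, has degree less than $|\mathcal S|$ in each, and interpolates the indicator of a violated constraint. Thus each $G_j$ has individual degrees less than $D$.

Let $Z(X)=\prod_{b\in H}(X-b)$. Successive division shows that $G_j$ vanishes on $H^d$ if and only if

$$G_j=\sum_{i=1}^d Z(z_i)\,Q_{ji}, \tag{3}$$

where $Q_{ji}$ has degree less than $h$ in $z_1,\dots,z_{i-1}$. This degree condition makes the $Q_{ji}$ unique, and their individual degrees are less than $D$.

Call $W^a$, $O$ and $Q_{ji}$ the *base polynomials*. Let $P_w:\mathbb F^d\to\mathbb F^u$ list all derivatives $\partial^\alpha p$, where $p$ is a base polynomial and $\alpha\in\{0,\dots,t\}^d$. The number $u$ depends only on $d$.

### 2.2. Views

Lines and planes in $\mathbb F^d$ are always axis-parallel. Each point lies on $M=\binom d2$ planes. The total number of planes,

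$$s=Mq^{d-2},$$

will be the sparsity.

Let $\mathcal P$ be the space of polynomial maps $\mathbb F^d\to\mathbb F^u$ with individual degrees less than $D$, with components labelled as in $P_w$. An element of $\mathcal P$ equals some $P_w$ if and only if it satisfies (3) and, for each direction $i$, the following identities:

- raising $\alpha_i$ by one differentiates a component in $z_i$;
- raising $a_i$ by one translates $W^a$ by one in $z_i$;
- $\partial_i^h$ annihilates $W$, $O$ and every $Q_{jl}$ with $l>i$.

The identities for direction $i$ make sense on any plane containing that direction, and (3) makes sense on every plane. A *view* is a pair $(\sigma,v)$, where $\sigma$ is a plane and $v:\sigma\to\mathbb F^u$ is a polynomial map with individual degrees less than $D$ that satisfies all the identities that make sense on $\sigma$.

Every $(\sigma,P_w|_\sigma)$ is a view. By the choice of $d$, there are at most $sq^{uD^2}\le N$ views.

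**Lemma 2 (Views certify computations).** *If $P\in\mathcal P$ restricts to a view on all but a fraction $d^{-2}$ of the planes, then $P=P_w$ for some $w\in\mathcal D$.*

*Proof.* Each identity asserts that a polynomial of degree $O(D)$ is zero. If one fails, it fails at half of the points, by the Schwartz–Zippel lemma. It therefore fails on half of the planes with a suitable pair of directions. These form a fraction $1/(2M)>d^{-2}$ of all planes. □

The next lemma is the reason for including derivatives. All $s$ entries of a sparse vector may lie on one plane, and pairwise distance bounds are too weak to control so many views.

**Lemma 3 (Few collisions).** *There is $\eta\le Cq^{-1/2}$ with the following property. If $U$ is a set of at most $q^d$ views on one plane, then the number of their distinct values at a random point of the plane has mean at least $(1-\eta)|U|$. The same holds for their restrictions to a random line of the plane.*

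*Proof.* Apply (T2) with $L=q^d$, so that $\eta_0\le CDq^{-3/4}$.

We first extend (T2) to sets of $r$-tuples of polynomials, with $r\eta_0$ in place of $\eta_0$. For each $i$ and each prefix $(g_1,\dots,g_{i-1})$, order the possible entries $g_i$ by the decreasing number of tuples extending $(g_1,\dots,g_i)$. At a point $a$, delete a tuple if some entry $g_i$ has the same jet as an earlier entry with the same prefix. By Lemma 1, the expected fraction deleted is at most $r\eta_0$. Two surviving tuples have different jets in the first entry where they differ.

Now let the plane have coordinates $z_i,z_j$. A view is determined by its components with $\alpha_i=0$. Expanding these in powers of $z_j$ gives at most $uD$ polynomials in $z_i$. Their jets at $a$ are determined by the restriction of the view to the line $z_i=a$.

That restriction is in turn determined by its components with $\alpha_j=0$. Their jets at $b$ are part of the value at $(a,b)$. Two applications of the extended estimate give the first claim with $\eta=(uD+u)\eta_0$. The second follows because a restriction to a line determines the values at its points. □

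**Lemma 4 (Recovering polynomials from lists).** *Fix $\kappa\ge1$ and $\beta\in(0,1]$, and let $n$ be large depending on these. Let $Y$ be a set of at most $\kappa s$ pairs $(\sigma,g)$, where $g$ is a scalar polynomial on the plane $\sigma$. At most $2\kappa/\beta$ scalar polynomials $p$ with individual degrees less than $h$ satisfy $(\sigma,p|_\sigma)\in Y$ for at least $\beta s$ planes. They can be listed in time polynomial in $q^d$.*

*Proof.* Two such polynomials agree on at most a fraction $dh/q$ of the points, and hence of the planes. So $J$ of them account for at least $(J\beta-J^2dh/q)s$ elements of $Y$. This exceeds $\kappa s$ when $J=\lfloor2\kappa/\beta\rfloor+1$ and $n$ is large.

To list them, let $Y'=\{(z,g(z)):(\sigma,g)\in Y,\ z\in\sigma\}$. Then $|Y'|\le\kappa Mq^d$, and the graph of each $p$ meets $Y'$ in at least $\beta q^d$ points. Partition $\mathbb F^d$ into the curves

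$$a\mapsto(a,\ a^h+c_2,\ \dots,\ a^{h^{d-1}}+c_d).$$

By averaging, some curve carries at least $\beta q/2$ of these points and at most $4\kappa Mq/\beta$ elements of $Y'$. On this curve $p$ has degree less than $h^d\le\sqrt q$, so (T4) finds its restriction. The restriction determines $p$ by Kronecker substitution. Try every curve and check each candidate. □

## 3. The matrix and its sparse near-kernel

We define a matrix $B$ whose columns are indexed by views. It has two blocks of rows, $B_1$ and $B_2$. Put $\Delta=2q(d-2)$.

For every line $\ell$, every pair of distinct planes $\sigma,\sigma'$ containing $\ell$ (taken in one fixed order), and every polynomial map $g:\ell\to\mathbb F^u$ of degree less than $D$, the block $B_1$ has the row

$$(B_1x)_{\ell,\sigma,\sigma',g}=\frac1\Delta\Big(\sum_{v|_\ell=g}x_{\sigma,v}-\sum_{v'|_\ell=g}x_{\sigma',v'}\Big).$$

The block $B_2$ records the output:

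$$(B_2x)_{\sigma,g}=\sum_{v:\ O\text{-component of }v\,=\,g}x_{\sigma,v}.$$

Each view occurs in $\Delta$ rows of $B_1$ and in one row of $B_2$. Thus both blocks have columns of unit norm.

Let $\iota_w$ be the indicator vector of the $s$ views $(\sigma,P_w|_\sigma)$. Then

$$B_1\iota_w=0,\qquad B_2\iota_w\ \text{is determined by}\ f(w). \tag{4}$$

For a set $E$ of views, let $\partial E$ count the pairs consisting of a view in $E$ and a row of $B_1$ containing it, such that no view in $E$ from the other plane occurs in that row.

**Lemma 5 (Nearly consistent sets split into computations).** *If $|E|\le q^d$, there are $w_1,\dots,w_J\in\mathcal D$ (possibly $J=0$), each having at least half of its views in $E$, with*

$$\Big\|\mathbf 1_E-\sum_{j=1}^J\iota_{w_j}\Big\|\le C\Big(\frac{\partial E}\Delta+\eta|E|\Big).$$

*Proof.* **Step 1: Regular pairs.** An *incidence* is a triple $(\sigma,v,z)$ with $(\sigma,v)\in E$ and $z\in\sigma$. It lies *over* the pair $(z,v(z))$. Call $(z,y)$ *regular* if each of the $M$ planes through $z$ has exactly one incidence over it, and these $M$ views agree on all lines shared by two of the planes.

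Let $r(z)$ be the number of regular pairs at $z$, and let $I(z)$ be the number of incidences at $z$ over other pairs. Write $\bar r$ and $\bar I$ for their means over $z$. Counting incidences gives

$$s\bar r=|E|-s\bar I/M. \tag{5}$$

For each plane and pair, call all but one of the incidences of that plane over that pair *surplus*. By Lemma 3 there are $X\le\eta q^2|E|$ surplus incidences.

Suppose that a pair $(z,y)$ has an incidence but no surplus, and that none of its views contributes to $\partial E$ along a line through $z$. Then the pair is regular, because the planes through $z$ are connected by shared lines. Hence at most $X+q\,\partial E$ non-regular pairs have an incidence, and

$$\sum_zI(z)\le M(X+q\,\partial E)+X.$$

It follows that

$$s\bar I\le C\big(\partial E/\Delta+\eta|E|\big). \tag{6}$$

**Step 2: Transport.** A *step* resets one coordinate of a point $z$ to a prescribed value, giving a point $z'$. It carries a regular pair $(z,y)$ to $(z',v(z'))$, where $v$ is the view over $(z,y)$ on any plane containing the direction of the step. By regularity, the choice of plane does not matter.

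As long as all pairs visited are regular, the following hold.

- Steps within one plane follow a single view. Thus consecutive steps in different directions commute, and two consecutive steps in the same direction have the effect of the second.
- Distinct starting values remain distinct along a common path.

Fix a path ending at $z$. At most $I(z)$ starting values first become non-regular at the last step, since they arrive along distinct views of one plane.

Fix a base point $z_0$. For a regular pair $(z_0,y)$, let $g_y(z)$ be the value obtained by resetting the coordinates $1,\dots,d$ to those of $z$, in that order. Leave it undefined if a non-regular pair occurs.

**Step 3: Transport is nearly independent of the path.** Choose $z_0$ and a plane $\sigma$ uniformly and independently, and then $z,z'\in\sigma$ uniformly and independently. Consider the $d$ steps from $z_0$ to $z$ and the two steps from $z$ to $z'$.

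Call a regular value $y$ at $z_0$ *safe* if every ordering of every subset of these $d+2$ steps visits only regular pairs. There are at most $C$ such paths, and each ends at a uniformly distributed point. By Step 2, the expected number of unsafe values is at most $C\bar I$. If $\varepsilon_y$ is the probability that $y$ is unsafe, given $z_0$, then

$$\mathbb E_{z_0}\sum_y\varepsilon_y\le C\bar I. \tag{7}$$

For safe $y$, commuting and merging steps turns the path through $z$ into the path defining $g_y(z')$. Hence $g_y(z')=v(z')$, where $v$ is the view on $\sigma$ over $(z,g_y(z))$. Choose the best $z$ on each plane. Then, on average over $\sigma$, the function $g_y$ is defined and agrees with a single view in $E$ on all but a fraction $\varepsilon_y$ of $\sigma$.

**Step 4: Each value gives a computation.** Extend $g_y$ arbitrarily where it is undefined. Identify $\mathbb F^u$ with $\mathbb F_{q^u}$, and apply (T3) to the Reed–Solomon code of degree less than $D$ with evaluation set $\mathbb F$. We obtain $P^y\in\mathcal P$ that differs from $g_y$ on at most a fraction $C\varepsilon_y$ of the points.

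Call $\sigma$ *good* for $y$ if there is $(\sigma,v)\in E$ such that $g_y$ is defined and equals both $v$ and $P^y$ on more than half of $\sigma$. On a good plane $P^y|_\sigma=v$, since $2D/q<1/2$. By Markov's inequality, all but a fraction $C'\varepsilon_y$ of the planes are good. Different values $y$ use different views on a common good plane, because their functions $g_y$ differ wherever both are defined.

Keep the values with $C'\varepsilon_y\le d^{-2}$. Their number $J$ is at least $r(z_0)-C\sum_y\varepsilon_y$. By Lemma 2, each has $P^y=P_w$ for some $w\in\mathcal D$, and at least half of the views of this $w$ lie in $E$. Their good planes supply at least $s(J-C'\sum_y\varepsilon_y)$ distinct elements of $E$. Therefore

$$\Big\|\mathbf 1_E-\sum_j\iota_{w_j}\Big\|\le|E|-s\,r(z_0)+Cs\sum_y\varepsilon_y.$$

By (5) and (7), the right side has mean at most $Cs\bar I$. Choose $z_0$ accordingly and apply (6). □

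**Proposition 6 (Sparse near-kernel vectors).** *There are $C_1,C_2\ge1$, depending only on $\gamma$, with the following property. Fix $\kappa\ge1$ and let $n$ be large depending on $\kappa$. Every $x\in\Sigma_{\kappa s}$ has a decomposition*

$$x=\sum_{w\in\mathcal W}c_w\iota_w+x',\qquad|\mathcal W|\le4\kappa,\qquad\|x'\|\le C_1\big(\|B_1x\|+\eta\|x\|\big). \tag{8}$$

*On at least half of the planes, the restrictions of the $O_w$, $w\in\mathcal W$, are pairwise distinct. Moreover,*

$$\|x\|\le C_2\|Bx\|. \tag{9}$$

*Proof.* Order the support of $x$ by decreasing modulus. In each row of $B_1$, call the first view from each of the two planes *leading*. By Lemmas 1 and 3, the moduli of the non-leading entries, summed over all rows, total at most $\eta\Delta\|x\|$. Let $a$ and $a'$ be the two leading entries of $x$ in a row, taken as zero if absent. Then

$$\frac1\Delta\sum_{\text{rows}}|a-a'|\le\|B_1x\|+\eta\|x\|.$$

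Put $E_\theta=\{x>\theta\}$ for $\theta>0$ and $E_\theta=\{x<\theta\}$ for $\theta<0$. In $\int\partial E_\theta\,d\theta$, the leading views of a row contribute at most $|a-a'|$, and every other view contributes at most its modulus. Thus

$$\frac1\Delta\int\partial E_\theta\,d\theta\le\|B_1x\|+2\eta\|x\|.$$

Apply Lemma 5 to each $E_\theta$ in $x=\int\operatorname{sign}(\theta)\mathbf 1_{E_\theta}\,d\theta$. This gives the decomposition and the bound on $x'$. Every $w$ that occurs has at least half of its views in the support of $x$. Lemma 4, applied to the $W$-components with $\beta=1/2$, gives $|\mathcal W|\le4\kappa$.

Since $f$ is injective, the $O_w$ are distinct, and any two agree on at most a fraction $dh/q$ of the planes. For large $n$ they are therefore pairwise distinct on half of the planes. For $z=\sum_wc_w\iota_w$ this gives

$$\|B_2z\|\ge\frac s2\sum_w|c_w|\ge\frac12\|z\|.$$

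Hence $\|x\|\le3\|x'\|+2\|B_2x\|$. Once $3C_1\eta\le1/2$, inequality (9) follows with $C_2=6C_1$. □

It will be essential that $C_1$ and $C_2$ do not depend on $\kappa$.

## 4. Proof of Theorem 2

We first show how the oracle locates most of a sparse vector.

**Lemma 7 (Support identification).** *For every $\varepsilon\in(0,1)$ there is $\kappa$ such that the following holds for large $n$. From a vector $b$, a polynomial-time algorithm with an oracle for $f^{-1}$ finds a set $\Lambda$ of at most $\kappa s$ views with*

$$\|x_{\Lambda^c}\|\le15C_1\varepsilon\|x\|+9C_1\|b-Bx\|\qquad\text{for all }x\in\Sigma_{2s}.$$

*Proof.* We may assume that $\eta\le\varepsilon/2$. Put $\nu=\|b-Bx\|$.

**Step 1: Visible rows.** Let $R_0$ be the $2s\Delta$ rows of $B_1$, and $Y_0$ the $2s$ rows of $B_2$, on which $|b|$ is largest. The vectors $B_1x$ and $B_2x$ have at most this many non-zero entries. Match each omitted non-zero entry with a selected row on which the true value is zero. This gives

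$$\|(B_1x)_{R_0^c}\|\le\nu,\qquad\|(B_2x)_{Y_0^c}\|\le\nu. \tag{10}$$

**Step 2: Growing the list.** Put $\Lambda_0=\emptyset$ and $J=\lceil1/\varepsilon\rceil$. For $j<J$, let $\Lambda_{j+1}$ consist of the views with at least $\varepsilon\Delta$ of their rows in $R_j$. Obtain $R_{j+1}$ by adding to $R_j$ all rows of $B_1$ that contain a view of $\Lambda_{j+1}$. Both sequences of sets increase.

By Lemma 3, a set $U\subset\Lambda_{j+1}$ of at most $q^d$ views on one plane meets at least $(\varepsilon-\eta)\Delta|U|$ rows of $R_j$. Each row belongs to two planes. Hence every subset of $\Lambda_{j+1}$ of size at most $q^d$ has size at most $4|R_j|/(\varepsilon\Delta)$. Since $s=o(q^d)$, induction gives

$$|\Lambda_J|\le\kappa_0s,\qquad\kappa_0=2(1+4/\varepsilon)^J.$$

**Step 3: Using the oracle.** Let $Y$ consist of $Y_0$ and the rows of $B_2$ containing a view of $\Lambda_J$. By Lemma 4, list all polynomials whose restrictions lie in $Y$ on at least $s/4$ planes. Read the output cells of each one and query $f^{-1}$. Whenever the answer is some $w\in\mathcal D$, add the $s$ views of $P_w$ to $\Lambda_J$. The result is $\Lambda$, and $|\Lambda|\le\kappa s$ with $\kappa=\kappa_0+8(\kappa_0+2)$.

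**Step 4: The part not reached in Step 2 is nearly consistent.** For some $j<J$, the restriction of $x$ to $\Lambda_{j+1}\setminus\Lambda_j$ has norm at most $\varepsilon\|x\|$. Let $\tilde x$ be the restriction of $x$ to the complement of $\Lambda_{j+1}$.

On $R_j$, the vector $B_1\tilde x$ has norm at most $\varepsilon\|x\|$, by the definition of $\Lambda_{j+1}$. Outside $R_j$ the views of $\Lambda_j$ do not occur, so by (10) the norm there is at most $\nu+\varepsilon\|x\|$. Proposition 6 now gives

$$\tilde x=\sum_{w\in\mathcal W}c_w\iota_w+x',\qquad\|x'\|\le C_1\big(3\varepsilon\|x\|+\nu\big).$$

**Step 5: Missed computations have small coefficients.** Suppose that $w\in\mathcal W$ was not found in Step 3. Then fewer than $s/4$ of its output rows lie in $Y$. By Proposition 6, at least $s/4$ of them lie outside $Y$ and belong to no other element of $\mathcal W$.

Outside $Y$ we have $B_2\sum_wc_w\iota_w=B_2x-B_2x'$. By (10),

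$$\frac s4\sum_{w\text{ missed}}|c_w|\le\nu+\|x'\|.$$

Therefore

$$\|x_{\Lambda^c}\|\le\|x'\|+s\sum_{w\text{ missed}}|c_w|\le5\|x'\|+4\nu,$$

which proves the lemma. □

*Proof of Theorem 2.* **Step 1: Decoding $B$.** Apply Lemma 7 with $\varepsilon=1/(120C_1C_2)$. By linear programming, find $z$ supported on $\Lambda$ that minimises $\|Bz-b\|$.

Let $x\in\Sigma_{2s}$ and $\nu=\|b-Bx\|$. Comparison with $x_\Lambda$ gives $\|Bz-b\|\le2\|x_{\Lambda^c}\|+\nu$. Since $z-x\in\Sigma_{(\kappa+2)s}$, inequality (9) yields

$$\|z-x\|\le2C_2\big(\|x_{\Lambda^c}\|+\nu\big)\le\tfrac14\|x\|+C\nu.$$

Now let $x\in\Sigma_s$ and restart this procedure. Put $x^{(0)}=0$. Compute $z$ from $b-Bx^{(j)}$, and let $x^{(j+1)}$ keep the $s$ largest entries of $x^{(j)}+z$. Pruning at most doubles the distance to $x$, so

$$\|x^{(j+1)}-x\|\le\tfrac12\|x^{(j)}-x\|+C\|b-Bx\|.$$

If $\|x\|\le1$, then $O(K)$ restarts give error at most $C\|b-Bx\|+10^{-K}$. Rounding the iterates to $O(K+\log N)$ digits preserves this bound and keeps the running time polynomial.

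**Step 2: Compression.** Pad $B$ to $N$ columns, giving each new column a row of its own with entry $1$. The new coordinates can be read off directly. Let $G$ be the matrix from (T1) with $r=2s(\Delta+1)$, and put

$$A_0=\tfrac14GB.$$

Its columns have norm at most $1/2$, and $s,m_0\le n^C$. If $x\in\Sigma_{2s}$, then $Bx\in\Sigma_r$. Thus (a) follows from (9) and (T1).

For (b) with $x\in\Sigma_s$, use (T1) to find $b$ with $\|b-Bx\|\le C\|y-A_0x\|$, and apply Step 1. For general $x$, apply this to a best $s$-term approximation and treat the tail as noise.

**Step 3: Inversion.** Put $x_w=\iota_w/s$. This can be computed from $w$. By (4), $A_0x_w$ can be computed from $f(w)$ through $O_w$.

Suppose that $\|\hat x-x_w\|\le0.99$. Then $\|\hat x\|\le2$, so at most $400s$ entries of $\hat x$ are at least $1/(200s)$. These include at least $s/200$ views of $P_w$, since otherwise the error would exceed $(199/200)^2>0.99$. Lemma 4, applied to their $W$-components, gives a bounded list containing $W_w$. Read the input cells of each candidate and compare its image under $f$ with $f(w)$. This proves (c). □

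## 5. Proof of Theorem 1

An algorithm reads rounded data, whereas a ReLU network is continuous. We pass from one to the other with a median of shifted copies, a device used in [16].

**Lemma 8 (From algorithms to networks).** *Let $0<\tau<1$ be a power of two. Suppose that a Boolean circuit maps each point $y'$ of $\tau\mathbb Z^m\cap[-3,3]^m$ to a vector $F(y')\in\mathbb R^N$ in fixed-point notation. One can construct, in time polynomial in the circuit size, $m$, $N$ and $\log(1/\tau)$, a NN $\phi$ with*

$$\|\phi(y)-x\|\le4\max_{\|y'-y\|\le m\tau}\|F(y')-x\|\qquad\text{for all }y\in[-2,2]^m,\ x\in\mathbb R^N.$$

*Proof.* For $j=0,\dots,4m$, extract the binary digits of $\lfloor y_i/\tau+j/(4m+1)\rfloor$ by binary search, replacing each comparison by a steep ramp made of two ReLUs. Choose the ramps so that the digits are exact unless the argument of the floor lies within $1/(8m+2)$ below an integer.

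For each $i$, this exception occurs for at most one $j$. Hence at most $m$ of the $4m+1$ copies have inexact digits. In each copy, simulate the circuit by ReLUs, which is exact on binary inputs. Let $\phi$ be the coordinatewise median of the outputs, computed by a sorting network.

In each coordinate, at least $2m+1$ copies are as far from $x$ as the median is, and at least $m+1$ of these are exact. Summing over coordinates bounds $(m+1)\|\phi(y)-x\|$ by the sum of the errors of the exact copies. There are at most $4m+1$ of these. □

*Proof of Theorem 1.* Generate $(f,f^{-1})$ and pad $f$ to size $n=\lambda^a$ for a fixed integer $a$. Apply Theorem 2 with $\mathcal D=\{0,1\}^\lambda$ and $\gamma=c/(2a)$. Then $N=2^{\lceil\lambda^{c/2}\rceil}$, and every polynomial in $n$ is polylogarithmic in $N$.

Let $G'$ be the matrix from (T1) with $N$ columns and $r=s$. Define

$$A=\begin{pmatrix}A_0\\2^{-N}G'\end{pmatrix},$$

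and let $\mu$ be the law of $x_w$ for uniformly random $w$. Inequality (2) follows from Theorem 2(a).

For (i), replace the oracle in Theorem 2(b) by the circuit $f^{-1}$, and ignore the second block of measurements. This gives a Boolean circuit of polynomial size. Apply Lemma 8 with $\tau$ of order $10^{-K}/(Cm)$, running the decoder to $K+1$ digits.

For (ii), multiply the second block of measurements by $2^N$ and use the decoder from (T1). Apply Lemma 8 with $\tau$ of order $2^{-N}10^{-K}/(Cm)$. This does not use $f^{-1}$.

For (iii), given $x_w$, take

$$e=(0,\,-2^{-N}G'x_w).$$

Then $\|e\|\le2^{-N}$ and $Ax_w+e=(A_0x_w,0)$.

Given only $f$ and $f(w)$, we can construct $A$, generate training data, run the training algorithm, and evaluate its output $\psi$ at $(A_0x_w,0)$. Whenever the result is within $0.99$ of $x_w$, Theorem 2(c) recovers $w$. The whole procedure takes time $N^{O(1)}\le2^{\lambda^c}$ for large $\lambda$. By the Assumption, this event has probability at most $2^{-\lambda^c}=N^{-\omega(1)}$. □
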